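# Multi-armed Bandits with Outcomes Missing Not at Random: What Completeness Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance of observing a reward depends on the reward itself, the mean of an arm can still be identified from a mediator that satisfies a completeness condition. The existing regret guarantee for this model needs finite alphabets and a known bound on a condition number. We ask what completeness yields without these additions, and show that it may yield nothing: every policy has linear regret on some fixed instance whose arms are all complete. We then classify all forms of prior knowledge that consist of tail bounds on the inverse observation probability. One known tail bound, however weak, gives $O(\log T)$ regret on every instance, for arbitrary bounded outcomes and with no smoothness or conditioning assumption. A countable list of candidate bounds with no common vanishing envelope gives nearly logarithmic regret for discrete outcomes, but linear regret for continuous ones. Knowledge that cannot be reduced to a countable list gives linear regret in both cases. When the law of the mediator given the outcome is known, the same three rates occur, and we characterize each of them.

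## 1 Introduction

A multi-armed bandit (MAB) algorithm learns from the rewards it sees, and in many applications the size of a reward affects whether it is seen. Consider an agency that compares training programs by the later income of participants. People with very low or very high incomes often decline to report, so their outcomes are missing not at random (MNAR). The agency may, however, hold a related variable for everyone, such as an occupation code. Suppose that this variable has no bearing on reporting once income is fixed, and that it varies richly enough with income. Then the law of the observed data determines the mean income. The variable is called a mediator or shadow variable, and the richness condition is called *completeness*.

This route to identification is well established [1, 2, 3]. It leads to an ill-posed integral equation, which is usually estimated under further smoothness or compactness assumptions [1, 4, 5]. Li, Miao and Tchetgen Tchetgen [6] characterize identification of the mean and give a representer condition that is necessary for root-$n$ estimation. Bücker [7] studies inference as the shadow variable becomes weak. It is also known that completeness cannot be tested with uniform error control [8], and that identified quantities can be discontinuous functions of the data law [9]. Such obstacles concern uniformity over instances. They leave open whether one procedure can eventually succeed on each fixed instance.

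The closest work is that of Mahrooghi, Moradi, Akbari and Kiyavash [10], who introduced the MNAR bandit with a complete mediator. They prove identification for general outcomes, and $\tilde O(\sqrt T)$ regret for finite alphabets when the learner knows a bound on the condition number of each arm. They leave continuous outcomes to future work. We examine the step between their two results:

> If completeness identifies the best arm, can a policy learn to play it?

Our contributions are as follows.

1. The answer is no. With two arms, every policy does essentially no better than coin tossing on some fixed instance, along a sequence of horizons.
2. We determine exactly which tail information about the observation probabilities gives logarithmic, nearly logarithmic or linear regret. The logarithmic case is attained by an upper confidence bound (UCB) algorithm that handles continuous outcomes and uses no condition number.
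3. We give a second exact classification when the mediator's conditional law is known. There, learnability is equivalent to stability of the mean under small contaminations.

Several ideas come from elsewhere. Topological criteria for consistent estimation and testing go back to Le Cam and Schwartz [11] and Dembo and Peres [12], and Algorithm 2 uses the device of selecting the first plausible set in a list, as in [12]. Our two-level tree is modelled on Mazurkiewicz's example for weak\* sequential closures, a phenomenon that also underlies inverse problems that cannot be regularized; see [13]. Perturbation at fine scales appears in [8]. Regret just above $\log T$ arises in other bandit models [14, 15].

Section 2 formalizes the problem. Sections 3 and 4 treat unknown and known mediator laws, and Section 5 discusses limitations. The algorithms are in Appendix A and the proofs in Appendix B.

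## 2 Formalization and Problem Setup

An *arm* $\nu$ is the law of a triple $(M,Y,O)$. Here $Y\in[0,1]$ is the reward, $O\in\{0,1\}$ indicates whether it is observed, and $M$ is the mediator. We take $M\in\mathbb R$. This covers every standard Borel mediator space after a Borel recoding, and our constructions use whichever space is convenient. The conditional law of $M$ given $Y$ is the *channel*.

A pull draws an independent triple and reveals the *record* $(M,O,OY)$. We write $Q_\nu$ for the law of the record, $Q[\cdot]$ for expectation under $Q$, and $\mu(\nu)=\mathbb E[Y]$. Following [10, Section 3.3], we make three assumptions.

**Assumption 1 (Positivity).** The function $\gamma(y)=\mathbb P(O=1\mid Y=y)$ satisfies $\gamma(Y)>0$ almost surely.

**Assumption 2 (MNAR).** $O$ and $M$ are independent given $Y$.

**Assumption 3 (Completeness).** If $\mathbb E|Og(Y)|<\infty$ and $\mathbb E[Og(Y)\mid M]=0$ almost surely, then $g(Y)=0$ almost surely.

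An arm that satisfies all three is *admissible*. Let $h_0=1/\gamma-1$ be the odds of missingness. For every bounded measurable $F$,
$$
\mathbb E[(1-O)F(M,Y)]=\mathbb E[O\,h_0(Y)F(M,Y)]. \tag{1}
$$
By completeness, the cases of (1) in which $F$ depends only on $M$ determine $h_0$. Hence $\mu(\nu)=\mathbb E[OY(1+h_0(Y))]$ is identified.

An *instance* of a class $\mathcal C$ consists of $n\ge2$ arms from $\mathcal C$. Let $\Delta_a$ be the gap between the best mean and the mean of arm $a$, and let $N_a(T)$ count the pulls of $a$ in $T$ rounds. The regret is $R_T=\sum_a\Delta_a\mathbb E[N_a(T)]$. Policies may randomize. Constants in $O(\cdot)$ may depend on the instance. A *growth function* is a nondecreasing $g\ge1$ with $g(T)\to\infty$.

**Definition 1.** A class $\mathcal C$ is

- *logarithmic* if some policy has $R_T=O(\log T)$ on every instance;
- *nearly logarithmic* if it is not logarithmic, but for every growth function $g$ some policy has $R_T=O(g(T)\log T)$ on every instance;
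- *linear* if there is $c>0$ such that every policy has $\limsup_T R_T/T\ge c$ on some instance.

The instance in the last item does not depend on $T$. Our algorithms do not use the horizon, and our lower bounds hold even for policies that know it.

## 3 MAB with an Unknown Channel

A *tail bound* is a nonincreasing function $\tau:[1,\infty)\to[0,1]$ that tends to zero. Let $\mathcal C(\tau)$ be the class of admissible arms with
$$
\mathbb P\big(1/\gamma(Y)>B\big)\le\tau(B)\qquad\text{for all }B\ge1 .
$$
We model prior knowledge by a nonempty family $\mathcal T$ of tail bounds, and put $\mathcal C(\mathcal T)=\bigcup_{\tau\in\mathcal T}\mathcal C(\tau)$. Let $\mathcal C_{\rm disc}(\mathcal T)$ be the subclass with rational outcomes. We call $\mathcal T$ *tight* if $\sup_{\tau\in\mathcal T}\tau(B)\to0$ as $B\to\infty$, and *$\sigma$-tight* if it is a countable union of tight families.

**Theorem 1 (Classification).** For every family $\mathcal T$, the rates are as follows.

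| $\mathcal T$ | Discrete outcomes: $\mathcal C_{\rm disc}(\mathcal T)$ | General outcomes: $\mathcal C(\mathcal T)$ |
|---|---|---|
| tight | logarithmic | logarithmic |
| $\sigma$-tight, not tight | nearly logarithmic | linear |
| not $\sigma$-tight | linear | linear |

A known lower bound on $\gamma$ falls under the first row. So does a known bound on $\mathbb E\log(1/\gamma(Y))$, by Markov's inequality. The rate $\log T$ cannot be improved, since every class contains the fully observed Bernoulli arms with $M=Y$ [16].

The assumption that $\gamma$ exceeds an unknown positive constant belongs to the second row.

Assumption 1 alone corresponds to the family of all tail bounds, which belongs to the third row. Indeed, given tight families with envelopes $\tau_1,\tau_2,\dots$, choose $B_l\uparrow\infty$ with $\tau_l(B_l)<1/l$. A tail bound with $\tau(B_l)=1/l$ for all $l$ lies in none of them.

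Theorem 1 follows from Theorems 2–5 below.

### 3.1 A Known Tail Bound

The supremum of a tight family is a tail bound, so it suffices to treat a single $\tau$. Let $\psi_1,\psi_2,\dots$ list the constant $1$ and the indicators of the half-lines $(-\infty,q]$ with $q$ rational. For a record law $Q$ and candidate odds $h\ge0$, define
$$
\begin{aligned}
m(Q,h)&=Q[OY(1+h(Y))],\\
L(Q,h)&=\sum_{j\ge1}2^{-j}\Big\{\big|Q[(Oh(Y)-(1-O))\psi_j(M)]\big|+\big(Q[O(h(Y)-j)_+]-\tau(j)\big)_+\Big\}.
\end{aligned}
$$
The first quantity is the mean implied by $h$. The second measures how far $h$ is from satisfying (1) and the tail bound. Algorithm 1 takes as its index the largest mean implied by a step function that nearly minimizes the empirical loss, plus a bonus.

**Theorem 2 (Regret guarantee for Algorithm 1).** For every tail bound $\tau$, Algorithm 1 has $R_T=O(\log T)$ on every instance of $\mathcal C(\tau)$.

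**Discussion 1.** The odds $h_0$ are merely measurable, so step functions approximate them at an unknown rate, and no bonus can be calibrated to that error. The proof avoids the need to. While an arm has $O(\log t)$ records, its bonus is bounded below by a constant, which eventually exceeds the approximation error. Once it has more records, consistency of the index is enough.

### 3.2 An Unknown Tail Bound

For discrete outcomes, the learner can search a countable list of tail bounds at an arbitrarily small cost.

**Theorem 3 (Regret guarantee for Algorithm 2).** Let $\mathcal Y\subset[0,1]$ be countable, let $\mathcal T$ be $\sigma$-tight, and let $g$ be a growth function. With inputs determined by $\mathcal Y$, $\mathcal T$ and $g$, Algorithm 2 has $R_T=O(g(T)\log T)$ on every instance of $\mathcal C(\mathcal T)$ with outcomes in $\mathcal Y$.

On a finite alphabet, $1/\gamma$ is automatically bounded. In the finite setting of [10], Theorem 3 therefore needs neither a condition number nor any knowledge of $\gamma$. The factor $g$ cannot be dropped.

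**Theorem 4 (Super-logarithmic lower bound).** If $\mathcal T$ is not tight, then $\mathcal C_{\rm disc}(\mathcal T)$ is not logarithmic.

### 3.3 Linear Regret under Completeness

**Theorem 5 (Linear lower bound).**

(a) If $\mathcal T$ is not $\sigma$-tight, then $\mathcal C_{\rm disc}(\mathcal T)$ is linear.

(b) If $\mathcal T$ is not tight, then $\mathcal C(\mathcal T)$ is linear.

In both constructions the outcomes are labelled by the nodes of a tree of depth two. The mediator names the true node with positive probability and otherwise names its parent. Such a channel is complete, because its equations can be solved from the leaves upward. The proof gives the following explicit statement.

**Corollary 1.** Let $n=2$, $\rho\in(0,1)$ and $\varepsilon>0$. For every policy there are two admissible arms, each with $\mathbb P(O=0)=\rho$, whose gap is at most $\rho+\varepsilon$ and on which
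$$
\limsup_T R_T/T\ \ge\ \rho/2-\varepsilon .
$$
The arms can be chosen with countable alphabets and channels fixed in advance. Alternatively, they can be chosen so that $Y$ has a Lebesgue density and $\gamma$ is bounded away from zero.

Tossing a coin has regret at most $(\rho+\varepsilon)T/2$ on the same instance. The corollary also shows that no estimator of $\mathbb E[Y]$ is consistent at every admissible arm. Otherwise, exploring for $\sqrt T$ rounds and then committing would give $o(T)$ regret.

**Discussion 2.** With discrete outcomes, each row of the channel is eventually learned, so a wrong tail bound is eventually either rejected or harmless. With continuous outcomes, data that seem to require large odds may be explained by small odds together with channel variation at a scale not yet resolved. This is why the two columns of Theorem 1 differ.

## 4 MAB with a Known Channel

Now suppose that the channel is known and no tail bound is available. Fix a probability measure $\lambda$ on $[0,1]$ and a Markov kernel $\Pi$ from outcomes to mediators. For $w\in L^1(\lambda)$, write $w\Pi=\int\Pi(\cdot\mid y)w(y)\lambda(dy)$. We assume that $w\Pi=0$ implies $w=0$.

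For $\rho\in(0,1)$, let $\mathcal C(\Pi,\rho)$ consist of the arms with channel $\Pi$ that satisfy Assumptions 1 and 2, have outcome law absolutely continuous with respect to $\lambda$, and have $\mathbb P(O=0)\le\rho$. All these arms are admissible.

Let $D$ be the set of probability densities in $L^1(\lambda)$, and let $f(w)=\int y\,w(y)\lambda(dy)$. If the missing outcomes have density $w$, the learner sees samples of $w\Pi$ and needs $f(w)$. Two stability properties matter. The first is
$$
\limsup_i f(w_i)\le f(w)\quad\text{whenever } w_i,w\in D\text{ and } w_i\Pi\to w\Pi\text{ in total variation.}\tag{U}
$$
For the second, let $\mathcal E$ be the total variation closure of $\{w\Pi:w\in D\}$, and define
$$
J=\sup_{w_0\in D}\ \lim_{r\downarrow0}\ \sup\big\{|f(w)-f(w_0)|:\ w\in D,\ \ w\Pi\in(1-r)\,w_0\Pi+r\,\mathcal E\big\}.
$$
The limit exists because $\mathcal E$ is convex and contains $w_0\Pi$, so the inner sets shrink as $r$ decreases.

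If the contaminating law had to be of the form $q\Pi$ with $q\in D$, completeness would bound the inner supremum by $r$. The quantity $J$ measures what changes when limits of such laws are also allowed.

**Theorem 6 (Classification for a known channel).** The class $\mathcal C(\Pi,\rho)$ is logarithmic if (U) holds, nearly logarithmic if (U) fails and $J=0$, and linear if $J>0$. Moreover,
$$
\frac{\rho J}{4}\ \le\ \inf_{\text{policy}}\ \sup_{\text{instance}}\ \limsup_T\frac{R_T}{T}\ \le\ 4\rho J .
$$

In particular, (U) implies $J=0$. All three cases occur.

*Gaussian noise.* Let $M$ be $Y$ plus independent standard Gaussian noise. Convergence of mediator laws forces convergence of the characteristic functions of the outcome laws. Thus (U) holds and the class is logarithmic.

*A tree of depth one.* Let $\lambda$ be supported on $y_0=0$ and distinct points $y_1,y_2,\dots\in[1/2,1]$, with positive mass on each. Given $Y=y_k$, let $M=k$ with probability $1/(k+1)$, and let $M=0$ otherwise. Then $\Pi(\cdot\mid y_k)\to\Pi(\cdot\mid y_0)$, so (U) fails.

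The function $\phi_l(k)=(k+1)y_k\mathbf 1\{k\le l\}$ of the mediator has conditional mean $y_k\mathbf 1\{k\le l\}\in[0,1]$ given $Y=y_k$. A contamination of size $r$ from $\mathcal E$ therefore changes its expectation by at most $r$. Letting $l\to\infty$ gives $J=0$, so the class is nearly logarithmic. If each reward $y$ is replaced by $1-y$, then $f(w)=\inf_l(1-w\Pi[\phi_l])$, and the class becomes logarithmic.

*A tree of depth two.* For the discrete channel of Appendix B.5, take $w_0$ concentrated at the root and $w$ concentrated at node $k$, with $k\to\infty$. This gives $J\ge1-2\theta$, so the class is linear.

## 5 Limitations and Concluding Remarks

Completeness makes the best arm a function of the observed laws, but this function need not be learnable. Theorems 1 and 6 state exactly what must be added, in terms of the missingness mechanism and of the channel respectively.

Our guarantees hold instance by instance. Their constants depend on a modulus of identification that can be arbitrarily poor, and we have not determined the optimal coefficient of $\log T$. The linear lower bounds hold along a sequence of horizons. Algorithm 2 establishes attainability and is not meant to be efficient. Finally, we have assumed bounded rewards and a fully observed mediator.

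# Appendix

## A Main Algorithms

**Algorithm 1 (UCB with a known tail bound).** The input is $\tau$. Pull each arm once. In each later round $t$, compute an index $U(t,N)$ for each arm from the empirical law $\hat Q$ of its $N$ records, and pull an arm with the largest index.

1. Set $\delta=N^{-1/4}+\sqrt{\log t/N}$. If $\delta\ge1$, return $U=1$.
2. Set $B=\delta^{-1/2}$ and $\beta=10\sqrt\delta+2\tau(B)$.
3. Divide $[0,1]$ into $\lceil\sqrt N\rceil$ equal cells. Let $\mathcal H$ be the set of $[0,B]$-valued functions that are constant on each cell.
4. Call $h\in\mathcal H$ *plausible* if $L(\hat Q,h)\le\min_{h'\in\mathcal H}L(\hat Q,h')+\beta$.
5. Return $U=\beta+\max\{m(\hat Q,h):h\text{ plausible}\}$.

The second algorithm needs a definition. A sequence of measurable $[0,1]$-valued *test functions* $\phi_k$ of the record defines the pseudometric
$$
d(Q,Q')=\sum_{k\ge1}2^{-k}\,|Q[\phi_k]-Q'[\phi_k]| .
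$$
For a set $\mathcal A$ of arms, let $d(Q,\mathcal A)=\inf_{\nu\in\mathcal A}d(Q,Q_\nu)$.

For $b\ge0$, a *$b$-cover* of $\mathcal C$ consists of test functions, sets $\mathcal A_{j,i}\subset\mathcal C$, and nonempty closed intervals $I_{j,i}\subset[0,1]$ of length at most $b+1/j$, for $j,i\ge1$, such that

- $\bigcup_i\mathcal A_{j,i}=\mathcal C$ for every $j$;
- every $\nu\in\mathcal C$ with $d(Q_\nu,\mathcal A_{j,i})=0$ has $\mu(\nu)\in I_{j,i}$.

**Algorithm 2 (Forced exploration with a cover).** The inputs are a $b$-cover and a growth function $g$. In round $t$, set $s_t=\lceil g(t)\log(t+1)\rceil$ and $\delta_t=2/\sqrt{g(t)}$. If some arm has fewer than $s_t$ records, pull it. Otherwise compute an estimate $\hat\mu$ for each arm as follows, and pull an arm with the largest estimate.

1. Let $\hat Q$ be the empirical law of the arm's first $s_t$ records.
2. For each $j\le t$, let $I^j=I_{j,i}$ for the least $i$ with $d(\hat Q,\mathcal A_{j,i})\le\delta_t$. If there is no such $i$, let $I^j=[0,1]$.
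3. Let $\hat\mu$ be the left endpoint of the last nonempty set among $I^1,\ I^1\cap I^2,\ \dots,\ I^1\cap\dots\cap I^t$.

## B Technical Proofs

We regard each arm as holding an infinite i.i.d. sequence of records, which are revealed in order.

### B.1 Three General Lemmas

**Lemma 1.** Consider a policy that pulls each arm once and then maximizes an index $U_a(t,N_a(t-1))$. Suppose that for each arm $a$ and each $\varepsilon>0$ there are $C$ and $t_0$ such that, for each $t\ge t_0$, with probability at least $1-2t^{-2}$,
$$
U_a(t,N)\ge\mu_a-\varepsilon\ \text{ for all }N\le t,\qquad U_a(t,N)\le\mu_a+\varepsilon\ \text{ for all }C\log t\le N\le t .
$$
Then $R_T=O(\log T)$.

*Proof.* Take $\varepsilon$ smaller than half the least positive gap. When the events hold for an optimal arm and a suboptimal arm $a$, the index rule selects $a$ only if $N_a(t-1)<C\log t$. The failure probabilities are summable, so $\mathbb E N_a(T)\le C\log T+O(1)$. ∎

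**Lemma 2.** Given a $b$-cover of $\mathcal C$, Algorithm 2 has $R_T\le2bT+O(g(T)\log T)$ on every instance of $\mathcal C$.

*Proof.* There are at most $ns_T$ forced pulls. Fix an arm with record law $Q$ and mean $\mu$. We have $\mathbb E\,d(\hat Q,Q)\le1/(2\sqrt{s_t})$, and changing one record changes $d(\hat Q,Q)$ by at most $1/s_t$. By McDiarmid's inequality, $d(\hat Q,Q)\le\delta_t$ with probability at least $1-(t+1)^{-2}$.

Fix $j$. For each $l\le j$, let $i_l$ be the least $i$ with $d(Q,\mathcal A_{l,i})=0$. The finitely many sets $\mathcal A_{l,i}$ with $l\le j$ and $i<i_l$ are at positive distance from $Q$, and these distances exceed $2\delta_t$ for large $t$.

For such $t\ge j$, the event $d(\hat Q,Q)\le\delta_t$ implies $I^l=I_{l,i_l}\ni\mu$ for all $l\le j$. The first $j$ intervals then intersect, so $\hat\mu\in I^j$ and $|\hat\mu-\mu|\le b+1/j$.

Choose $j$ so that every gap exceeding $2b$ also exceeds $2b+2/j$. Arms with such gaps then have a finite expected number of unforced pulls. ∎

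**Lemma 3.** Suppose that $\mathcal C$ contains arms $\nu,\nu',\nu_1,\nu_2,\dots$ with $\mu(\nu)<\mu(\nu')<\mu(\nu_i)$ for all $i$ and $\mathrm{KL}(Q_\nu\|Q_{\nu_i})\to0$. Then $\mathcal C$ is not logarithmic.

*Proof.* This is the argument of [16]. Compare the instances $(\nu,\nu',\dots,\nu')$ and $(\nu_i,\nu',\dots,\nu')$. The Bretagnolle–Huber inequality and the divergence decomposition [17, Theorem 14.2 and Lemma 15.1] give
$$
\mathbb P\big(N_1(T)>T/2\big)+\mathbb P_i\big(N_1(T)\le T/2\big)\ge\tfrac12\exp\!\big(-\mathbb E[N_1(T)]\,\mathrm{KL}(Q_\nu\|Q_{\nu_i})\big).
$$
Under a logarithmic policy, the left side is $O(\log T/T)$ for each $i$. Also $\mathbb E N_1(T)\le C\log T$ for large $T$, with $C$ independent of $i$. These bounds contradict the display once $C\cdot\mathrm{KL}(Q_\nu\|Q_{\nu_i})<1$. ∎

### B.2 Proof of Theorem 2

Fix an arm in $\mathcal C(\tau)$ with record law $Q$ and mean $\mu$. Let $Q^o(A)=\mathbb P(O=1,Y\in A)$, and let $\|\cdot\|$ be the norm of $L^1(Q^o)$. By (1), for $B\ge1$,
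$$
\|(h_0-B)_+\|\le\mathbb P(O=0,\ h_0(Y)>B)\le\tau(B). \tag{2}
$$
Hence $L(Q,h_0)=0$ and $m(Q,h_0)=\mu$. In this norm, $L(Q,\cdot)$ is $2$-Lipschitz and $m(Q,\cdot)$ is $1$-Lipschitz.

**Step 1: stability.** We show that if $h_i\ge0$ are bounded functions with $L(Q,h_i)\to0$, then $m(Q,h_i)\to\mu$.

For each $j$, we have $\limsup_i\|(h_i-j)_+\|\le\tau(j)$. Since $h\mathbf 1\{h>2j\}\le2(h-j)_+$ and $\tau(j)\to0$, the sequence is uniformly integrable. By the Dunford–Pettis theorem, every subsequence has a further subsequence that converges weakly in $L^1(Q^o)$, say to $h$.

The maps $h\mapsto\mathbb E[Oh(Y)\psi_j(M)]$ are bounded linear functionals, so
$$
\mathbb E[O(h-h_0)(Y)\psi_j(M)]=0\quad\text{for all }j .
$$
The $\psi_j$ determine finite signed measures. Thus $\mathbb E[O(h-h_0)(Y)\mid M]=0$, and completeness gives $h=h_0$. Since $m(Q,\cdot)$ is weakly continuous, the claim follows.

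**Step 2: concentration.** Fix $t$ and $N$ with $\delta<1$, so that $B>1$. Write $\mathbb G=\hat Q-Q$ and
$$
W=\sup_{h\in\mathcal H}\Big\{|\mathbb G[OY(1+h)]|+\sum_j2^{-j}\big(|\mathbb G[(Oh-(1-O))\psi_j]|+|\mathbb G[O(h-j)_+]|\big)\Big\}.
$$
Then $W$ bounds the errors of both $m(\hat Q,\cdot)$ and $L(\hat Q,\cdot)$ on $\mathcal H$. For the cells $A_c$ and any $[0,1]$-valued function $\xi$ of the record,
$$
\mathbb E\sum_c\big|\mathbb G[O\mathbf 1\{Y\in A_c\}\xi]\big|\le\sum_c\sqrt{Q^o(A_c)/N}\le\sqrt2\,N^{-1/4}.
$$
Also $\mathbb E|\mathbb G[(1-O)\psi_j]|\le N^{-1/2}$. Therefore
$$
\mathbb E W\le(3B+2)\sqrt2\,N^{-1/4}\le8BN^{-1/4}.
$$
Changing one record changes $W$ by at most $(3B+2)/N\le5B/N$. By McDiarmid's inequality, $W\le8B\delta=8\sqrt\delta$ with probability at least $1-t^{-5}$. From now on assume this for all $N\le t$ with $\delta<1$, an event of probability at least $1-t^{-4}$.

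**Step 3: approximation.** Let $P_N$ average a function over each cell with respect to $Q^o$, with value zero on null cells. It is a contraction on $L^1(Q^o)$, and $P_Nh\to h$ for continuous $h$. Continuous functions are dense, so $e_N=\|P_Nh_0-h_0\|\to0$.

By (2), the function $h^*=P_N\min(h_0,B)\in\mathcal H$ satisfies $\|h^*-h_0\|\le\tau(B)+e_N$. Hence
$$
L(\hat Q,h^*)\le2\tau(B)+2e_N+8\sqrt\delta,\qquad m(\hat Q,h^*)\ge\mu-\tau(B)-e_N-8\sqrt\delta. \tag{3}
$$

**Step 4: the index.** Fix $\varepsilon>0$. By (3), every plausible $h$ satisfies
$$
L(Q,h)\le8\sqrt\delta+L(\hat Q,h^*)+\beta\le3\beta+2e_N .
$$
Since $N\ge\delta^{-4}$, both $\beta$ and $e_N$ tend to zero as $\delta\to0$, uniformly in $t$ and $N$. By Step 1, there is $\delta_0\in(0,1)$ such that $|U-\mu|\le\varepsilon$ whenever $\delta\le\delta_0$. For a suitable $C$ and all $t\ge3$, this covers every $N\ge C\log t$.

If $\delta_0<\delta<1$, then $N>\log t$. For large $t$ this gives $e_N\le\sqrt{\delta_0}\le\sqrt\delta$. By (3), $L(\hat Q,h^*)\le\beta$, so $h^*$ is plausible and $U\ge m(\hat Q,h^*)+\beta\ge\mu$.

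If $\delta\ge1$, then $U=1\ge\mu$. Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 3

Use the test functions $(1-O)\psi_j(M)$ and $O\mathbf 1\{Y=y\}\psi_j(M)$, for $j\ge1$ and $y\in\mathcal Y$. All arms below have outcomes in $\mathcal Y$.

*Claim.* If $\nu_i\in\mathcal C(\tau)$, $\nu$ is admissible, and $d(Q_{\nu_i},Q_\nu)\to0$, then $\mu(\nu_i)\to\mu(\nu)$. The limit $\nu$ need not lie in $\mathcal C(\tau)$.

Write $u(y)=\mathbb P(O=1,Y=y)$, $v(y)=\mathbb P(O=0,Y=y)$ and $\pi_j(y)=\mathbb E[\psi_j(M)\mid Y=y]$ under $\nu$. Add a superscript $i$ for $\nu_i$. We have $u^i\to u$ pointwise and in total mass, hence in $\ell^1$. By (2),
$$
v^i(A)\le B\,u^i(A)+\tau(B)\qquad(A\subset\mathcal Y,\ B\ge1).
$$
So $(v^i)$ is relatively compact in $\ell^1$, and every limit point $v'$ vanishes wherever $u$ does.

When $u(y)>0$, Assumption 2 expresses $\pi^i_j(y)$ as a ratio of two test expectations, so $\pi^i_j(y)\to\pi_j(y)$. Passing to the limit in $Q_{\nu_i}[(1-O)\psi_j]=\sum_yv^i(y)\pi^i_j(y)$ gives
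$$
\sum_yv(y)\pi_j(y)=\sum_yv'(y)\pi_j(y)\quad\text{for all }j .
$$
Completeness, applied to $(v-v')/u$, gives $v'=v$. Thus $v^i\to v$ in $\ell^1$, and the claim follows from $\mu=\sum_yy\,(u(y)+v(y))$.

Now write $\mathcal T$ as a union of tight families with envelopes $\tau_1,\tau_2,\dots$. At level $j$, for each $l\ge1$ and $1\le s\le j$, take the arms of the class that lie in $\mathcal C(\tau_l)$ and have mean in $[(s-1)/j,s/j]$. By the claim, these sets and intervals form a $0$-cover. Apply Lemma 2. ∎

### B.4 Proof of Theorem 4

If $\mathcal T$ is not tight, there is $p\in(0,1]$ such that for every $B$ some $\tau\in\mathcal T$ has $\tau(B)\ge p$. Since tail bounds are nonincreasing,
$$
\mathcal C(\mathcal T)\text{ contains every admissible arm with }1/\gamma\text{ bounded and }\mathbb P(\gamma(Y)<1)\le p. \tag{4}
$$

Given an arm with $Y\ne1/2$ almost surely, define its *$p$-dilution* as follows. With probability $p$, draw from the arm. Otherwise, output $Y=1/2$, $O=1$ and a new mediator symbol. Dilution preserves admissibility and the values of $\gamma$ on the original outcomes. It multiplies differences of means by $p$, and it ensures $\mathbb P(\gamma(Y)<1)\le p$.

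Consider the following arms.

- Under $\nu$, $Y=0$, and $M$ and $O$ are independent fair bits.
- Under $\nu'$, $Y=1/4$, $O=1$ and $M=0$.
- Under $\nu_i$, for $i\ge3$, $Y$ is a fair bit. Given $Y=0$, $O=1$ and $M$ is a fair bit. Given $Y=1$, $O\sim\mathrm{Ber}(1/i)$ and $M\sim\mathrm{Ber}(1/2+1/i)$ independently.

They are admissible, have bounded $1/\gamma$, and have means $0$, $1/4$ and $1/2$. The law $Q_\nu$ has four atoms of mass $1/4$, and the mass of each under $Q_{\nu_i}$ tends to $1/4$. Hence $\mathrm{KL}(Q_\nu\|Q_{\nu_i})\to0$. By (4), the $p$-dilutions lie in $\mathcal C_{\rm disc}(\mathcal T)$, and Lemma 3 applies to them. ∎

### B.5 Proofs of Theorem 5 and Corollary 1

We describe a discrete and a continuous construction together. Fix $\rho\in(0,1)$ and $0<\theta<\rho/4$. For $k,i\ge1$, put $r_k=\theta2^{-k}$ and $\alpha_i=1/(i+1)$. Let $\sigma_i:[0,1)\to\{-1,1\}$ be the $i$-th Rademacher function. The arms are indexed by sequences $x=(x_k)_{k\ge1}$ of nonnegative integers.

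**The tree.** The root $0$ has children $k=1,2,\dots$. In the discrete case, node $k$ has leaves $(k,i)$ for $i\ge1$. In the continuous case, it has one leaf $k'$. In either case, a probability vector $u$ on the nodes is given by
$$
u(0)=\tfrac14,\qquad u(k)=2^{-k-1},\qquad u(k,i)=2^{-k-2-i}\ \text{ or }\ u(k')=2^{-k-2}.
$$
Assign disjoint nondegenerate intervals with rational endpoints to the nodes. Those of the nodes $k\ge1$ lie in $[1-\theta,1]$, and all others lie in $[0,\theta]$.

**Outcome and mediator.** Each pull has a hidden node $V$. In the discrete case, $Y$ is the left endpoint of the interval of $V$. In the continuous case, there is also a position $X\in[0,1)$, and $Y$ is the point at relative position $X$ in that interval.

A report $S$ equals either $V$ or its parent. Given $(Y,O)$, the probability that $S=V$ is

- $1$ at the root;
- $r_k$ at node $k$;
- $\alpha_i$ at leaf $(k,i)$;
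- $\frac12$ at leaf $k'$ if $x_k=0$, and $\frac12-(\frac12-\alpha_i)\sigma_i(X)$ if $x_k=i\ge1$.

The mediator is $S$ in the discrete case and $(S,X)$ in the continuous case. The discrete channel does not depend on $x$.

**Targets and decoys.** The *target* arm $x$ has $\mathbb P(O=0)=\rho$.

- Given $O=1$, the node has law $u$, and $X$ is independent and uniform.
- Given $O=0$, each $k$ with $x_k=i\ge1$ puts mass $(1-\theta)r_k$ on the leaf $(k,i)$, or on $k'$ with $X$ uniform on $\{\sigma_i=1\}$. The remaining mass, which is at least $1-\theta$, is on the root with $X$ uniform.

When $x_k=0$, the *decoy* arm $(x,k)$ is obtained from the target by moving mass $1-\theta$ of the law given $O=0$ from the root to node $k$, keeping $X$ uniform.

All these arms are admissible. Assumption 2 holds by construction. Assumption 1 holds because the law of the missing outcomes is absolutely continuous with respect to that of the observed ones. For completeness, suppose that $\mathbb E[Og(Y)\mid M]=0$. A leaf is reported only when it is the true node, and then with positive probability at every $X$. So $g$ vanishes almost surely on the leaves. The report $S=k$ then shows that $g$ vanishes on node $k$, and $S=0$ does the same for the root.

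Each target or decoy defines an instance. Arm 1 is its $p$-dilution, for a value of $p$ chosen below. Every other arm is a copy of arm 1 with $Y$ replaced by $1-Y$.

Before dilution, $\mathbb E[Y\mid O=1]$ is within $\theta/2$ of $1/2$. Also, $\mathbb E[Y\mid O=0]$ is at most $\theta$ for a target and at least $1-2\theta$ for a decoy. So arm 1 is the worst arm for a target and the best arm for a decoy. In both cases the gap lies between
$$
\Delta:=p(\rho-4\theta)\qquad\text{and}\qquad p(\rho+\theta).
$$

**Two continuity properties.** Fix a policy. Let $F_T(x)$ and $F_T(x,k)$ denote $\mathbb E N_1(T)$ in the target and decoy instances. Each is the expectation of one bounded measurable function of the first $T$ records of all arms. Let $x[k\leftarrow i]$ be $x$ with its $k$-th entry set to $i$.

**(P1)** For fixed $T$, the supremum of $|F_T(x)-F_T(x')|$ over sequences that agree at all coordinates below $\ell$ tends to zero as $\ell\to\infty$.

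This holds because the two arms differ by $O(2^{-\ell})$ in total variation.

**(P2)** If $x_k=0$, then $F_T(x[k\leftarrow i])\to F_T(x,k)$ as $i\to\infty$.

To prove this, compare the record densities before dilution. In the continuous case, take densities with respect to counting measure on the discrete coordinates and Lebesgue measure on $X$. Put $a=\rho(1-\theta)r_k$ and $a'=(1-\rho)u(k')$. Relative to the target $x$, both arms remove the same mass $a$ from $\{O=0,S=0\}$. They differ only on the following events.

| Event | Target $x[k\leftarrow i]$ | Decoy $(x,k)$ |
|---|---|---|
| $O=0,\ S=k$ | $a(1-\alpha_i)(1+\sigma_i)$ | $a$ |
| $O=0,\ S=k'$ | $a\alpha_i(1+\sigma_i)$ | $0$ |
| $O=1,\ V=k',\ S=k'$ | $a'\big(\frac12-(\frac12-\alpha_i)\sigma_i\big)$ | $a'/2$ |
| $O=1,\ V=k',\ S=k$ | $a'\big(\frac12+(\frac12-\alpha_i)\sigma_i\big)$ | $a'/2$ |

We have $\alpha_i\to0$, and $\int\sigma_i\xi\to0$ for every bounded measurable $\xi$. So the record densities converge against bounded measurable functions. They are also dominated by one integrable function $\bar q$. Dilution and reflection preserve both facts.

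The joint laws of the $nT$ records therefore converge on measurable rectangles. Indicators of rectangles span a dense subspace of $L^1$ of the product of the dominating measures, so the convergence extends to all bounded measurable functions. This proves (P2) in the continuous case.

In the discrete case, the two record laws differ only by moving mass $a\alpha_i$ from $\{O=0,S=k\}$ to $\{O=0,S=(k,i)\}$. So (P2) holds there as well.

**Lemma 4.** Suppose that the policy has $\limsup_T R_T/T<\Delta/2$ on every decoy $(x,k)$ with $x$ finitely supported. Then there is $G:\mathbb N\to\mathbb N$ with the following property. For every infinite $K\subset\mathbb N$, some target $x$, supported in $K$ and with $x_k\le G(k)$ for all $k$, has $\limsup_TR_T/T\ge\Delta/2$.

*Proof.* Let $x$ be finitely supported, and let $k$ lie beyond its support. On the decoy, $R_T\ge\Delta(T-F_T(x,k))$. So we can choose $T=T(x,k)\ge k$ with $F_T(x,k)>T/2$. By (P2), choose $i=i(x,k)$ with $F_T(x[k\leftarrow i])>T/2$. By (P1), choose $\ell(x,k)>k$ such that $F_T(x')>T/2$ for every $x'$ that agrees with $x[k\leftarrow i]$ below $\ell(x,k)$.

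Enumerate the finitely supported sequences. Let $G(k)$ be the largest $i(x,k)$ among those of the first $k$ sequences $x$ for which it is defined, or $1$ if there are none.

Given $K$, start with $x^0=0$ and $\ell_0=1$. At stage $j$, choose $k_j\in K$ that is at least $\ell_{j-1}$ and at least the position of $x^{j-1}$ in the enumeration. Set
$$
x^j=x^{j-1}[k_j\leftarrow i(x^{j-1},k_j)],\qquad \ell_j=\ell(x^{j-1},k_j),\qquad T_j=T(x^{j-1},k_j).
$$
The coordinatewise limit $x$ is supported in $K$ and satisfies $x_k\le G(k)$. It agrees with $x^j$ below $\ell_j$, so $R_{T_j}\ge\Delta F_{T_j}(x)>\Delta T_j/2$. Finally, $T_j\ge k_j\to\infty$. ∎

It remains to place the hard instance in the required class.

**Proof of Theorem 5(b).** Use the continuous construction, with $p$ as in (4). For a target, the odds $h_0$ are at most $4/(1-\rho)$ at the root, zero at the nodes $k$, and at most $8\theta/(1-\rho)$ at the leaves. A decoy adds one more finite value. By (4), all targets and decoys lie in $\mathcal C(\mathcal T)$. By Lemma 4 with $K=\mathbb N$, one of them has $\limsup_T R_T/T\ge\Delta/2$. ∎

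**Proof of Theorem 5(a).** Use the discrete construction. At any node $v$, we have $1/\gamma\le1/((1-\rho)u(v))$. At the root this bound equals $B_0=4/(1-\rho)$.

The family $\{\tau\in\mathcal T:\tau(B_0)=0\}$ is tight, and $\mathcal T$ is not $\sigma$-tight. So for some $p>0$, the family
$$
\mathcal T_p=\{\tau\in\mathcal T:\tau(B_0)\ge p\}
$$
is not $\sigma$-tight. Decrease $p$ if necessary so that (4) also holds. This choice does not depend on the policy.

A decoy with finitely supported $x$ has bounded $1/\gamma$, so it lies in $\mathcal C_{\rm disc}(\mathcal T)$. If one of these has $\limsup_T R_T/T\ge\Delta/2$, we are done.

Otherwise, take $G$ from Lemma 4. Choose an increasing sequence $b_k\to\infty$ with $b_k\ge1/((1-\rho)u(k,G(k)))$. There is $\tau\in\mathcal T_p$ for which
$$
K=\{k:\tau(b_k)\ge2^{1-k}\}
$$
is infinite. If there were not, $\mathcal T_p$ would be covered by the tight families $\{\tau:\tau(b_k)<2^{1-k}\text{ for all }k\ge l\}$, for $l\ge1$.

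Let $x$ be the target that Lemma 4 gives for this $K$. We check that its arms lie in $\mathcal C(\tau)$. For $B<B_0$,
$$
\mathbb P(1/\gamma(Y)>B)\le p\le\tau(B_0)\le\tau(B).
$$
For $B\ge B_0$, only the leaves $(k,x_k)$ with $k\in K$ and $b_k>B$ can have $1/\gamma>B$. Each has probability at most $2^{-k}$. If $k_0$ is the least $k\in K$ with $b_k>B$, then
$$
\mathbb P(1/\gamma(Y)>B)\le2^{1-k_0}\le\tau(b_{k_0})\le\tau(B).\qquad∎
$$

**Proof of Corollary 1.** Take $p=1$ and $\theta<\min(\varepsilon/2,\rho/4)$ in either construction, and apply Lemma 4 with $K=\mathbb N$. ∎

### B.6 Proof of Theorem 6

Every $w\Pi$ is absolutely continuous with respect to $\lambda\Pi=\int\Pi(\cdot\mid y)\lambda(dy)$. We regard these measures as elements of the separable space $L^1(\lambda\Pi)$, whose dual consists of bounded measurable functions. All norms below are $L^1$ norms.

An arm whose missing outcomes have density $w$ has mean $\mathbb E[OY]+\mathbb P(O=0)f(w)$. For $w\in D$, let $\nu[w]\in\mathcal C(\Pi,\rho)$ be the arm with $\mathbb P(O=0)=\rho$, observed outcomes distributed as $\lambda$, and missing outcomes with density $w$.

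**Step 1: (U) gives logarithmic regret.** Fix $w\in D$ and $\varepsilon>0$. By (U) and $0\le f\le1$, there is $\Lambda$ such that $f(w')\le f(w)+\varepsilon+\Lambda\|w'\Pi-w\Pi\|$ for all $w'\in D$. The function
$$
\Psi(\eta)=\sup_{w'\in D}\big\{f(w')-\Lambda\|w'\Pi-\eta\|\big\}
$$
is concave and Lipschitz on $L^1(\lambda\Pi)$, so it has a supergradient at $w\Pi$. Absorbing the constant term, we obtain a bounded measurable $\phi$ with
$$
f(w')\le w'\Pi[\phi]\ \text{ for all }w'\in D,\qquad w\Pi[\phi]\le f(w)+\varepsilon .
$$
The inequality $w'\Pi[\phi]<f(w')+2\varepsilon$ holds on a neighbourhood of $w$. Since $D$ is separable, countably many such neighbourhoods cover it. Taking $\varepsilon=1,\frac12,\frac13,\dots$ yields a sequence $\phi_k$ with $f(w)=\inf_kw\Pi[\phi_k]$ for all $w\in D$.

The observable variables $\tilde Y_k=OY+(1-O)\phi_k(M)$ therefore satisfy $\mu=\inf_k\mathbb E\tilde Y_k$ for every arm in the class. With $c_k=\max(1,\sup|\phi_k|)$, use the index
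$$
U(t,N)=\min_{k\le t}\Big\{\hat Q[\tilde Y_k]+c_k\sqrt{8\log t/N}\Big\}.
$$
By Hoeffding's inequality, all empirical means with $k,N\le t$ are within their bonuses of the true means with probability at least $1-2t^{-2}$. On that event, $U\ge\mu$. A fixed $k$ with $\mathbb E\tilde Y_k\le\mu+\varepsilon/2$ gives $U\le\mu+\varepsilon$ when $t\ge k$ and $N\ge128c_k^2\varepsilon^{-2}\log t$. Lemma 1 applies.

**Step 2: (U) is necessary for logarithmic regret.** Suppose that $w_i\Pi\to w\Pi$ and $f(w_i)\ge f(w)+\varepsilon$ for some $\varepsilon>0$. Put $\bar w_i=(w+w_i)/2$. Bounding KL by $\chi^2$ gives
$$
\mathrm{KL}(Q_{\nu[w]}\|Q_{\nu[\bar w_i]})=\rho\,\mathrm{KL}(w\Pi\|\bar w_i\Pi)\le\tfrac12\|w\Pi-w_i\Pi\|\to0 .
$$
By convexity, some $w'\in D$ has $f(w')=f(w)+\varepsilon/4$. Apply Lemma 3 to $\nu[w]$, $\nu[w']$ and $\nu[\bar w_i]$.

**Step 3: the class has a $2\rho J$-cover.** Fix a level $j$, and let $\kappa=1/(4j)$. For each $w_0\in D$, choose $s\in(0,\kappa/2)$ so that the inner supremum in the definition of $J$ is at most $J+\kappa/2$ at $r=s/(1+s)$. Let $\Gamma(w_0)$ be the closure of $\{z\Pi:z\in D,\ \|z-w_0\|\le s\}$. We claim that
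$$
w\in D\ \text{ and }\ w\Pi\in\Gamma(w_0)\quad\Longrightarrow\quad|f(w)-f(w_0)|\le J+\kappa. \tag{5}
$$

Take $z_i$ in this ball with $z_i\Pi\to w\Pi$, and put
$$
\zeta_i=(w_0-z_i)_++\big(s-\|(w_0-z_i)_+\|\big)w_0 .
$$
Then $0\le\zeta_i\le2w_0$, $\|\zeta_i\|=s$, and $q_i=(z_i+\zeta_i-w_0)/s\in D$. The $\zeta_i$ are dominated, so a subsequence converges weakly to some $\zeta\ge0$ with $\|\zeta\|=s$.

The set $\mathcal E$ is closed and convex, hence weakly closed. It therefore contains the weak limit $\eta=(w+\zeta-w_0)\Pi/s$ of $q_i\Pi$. The density $w'=(w+\zeta)/(1+s)$ satisfies $w'\Pi=(1-r)w_0\Pi+r\eta$ and $|f(w')-f(w)|\le s$. This proves (5).

Countably many of these balls cover $D$. Each corresponding $\Gamma(w_0)$ is closed and convex in a separable space, so it is a countable intersection of half-spaces $\{\eta:\eta[\phi]\le c\}$. As test functions, take $OY$, $1-O$, and the functions $(1-O)(\phi(M)-c)$ from all levels, each rescaled to $[0,1]$.

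Divide $[0,1]$ into closed intervals of length $\kappa$. For each chosen $w_0$ and each pair of these intervals, let $\mathcal A$ be the set of arms in the class such that

- $\mathbb E[OY]$ and $\mathbb P(O=0)$ lie in the two intervals, respectively;
- $\mathbb E[(1-O)(\phi(M)-c)]\le0$ for all the half-spaces defining $\Gamma(w_0)$.

These sets cover the class and are $d$-closed in it. By (5), every arm in $\mathcal A$ satisfies
$$
\big|\mu-\mathbb E[OY]-\mathbb P(O=0)f(w_0)\big|\le\rho(J+\kappa).
$$
So the means in $\mathcal A$ lie in an interval of length $2\kappa+2\rho(J+\kappa)\le2\rho J+1/j$. Lemma 2 now gives $R_T\le4\rho JT+O(g(T)\log T)$ for any growth function $g$.

**Step 4: the linear lower bound.** Let $0<\varepsilon<J$. There is $w_0\in D$ such that, for arbitrarily small $r$, some $w\in D$ and $\eta\in\mathcal E$ satisfy
$$
w\Pi=(1-r)w_0\Pi+r\eta,\qquad|f(w)-f(w_0)|>\varepsilon. \tag{6}
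$$
One sign of $f(w)-f(w_0)$ occurs for arbitrarily small $r$. Suppose first that it is positive.

Fix $\theta\in(0,\varepsilon/2)$, and put $\Delta=\rho(\varepsilon/2-\theta)$. By convexity, choose $\bar w\in D$ with $f(\bar w)=f(w_0)+\varepsilon/2$. Fix a policy, and let $F_T(z)=\mathbb E N_1(T)$ in the instance $(\nu[z],\nu[\bar w],\dots,\nu[\bar w])$. This is a continuous function of $z\Pi$.

On the complete metric space $\mathcal Z=\{z\in D:z\ge(1-\theta)w_0\}$, arm 1 is suboptimal by at least $\Delta$. Suppose that $\limsup_T R_T/T<\Delta/2$ for every $z\in\mathcal Z$. Then the closed sets
$$
\mathcal Z_k=\{z\in\mathcal Z:F_T(z)\le T/2\text{ for all }T\ge k\}
$$
cover $\mathcal Z$. By Baire's theorem, some $\mathcal Z_k$ contains a nonempty relatively open set $\mathcal V$.

Mixing a point of $\mathcal V$ with a small amount of $w_0$ gives a point $cw_0+e\in\mathcal V$ with $c>1-\theta$ and $e\ge0$. For small $r$, the point $c(1-r)w_0+crq+e$ then lies in $\mathcal V$ for every $q\in D$. Take such an $r$ for which (6) holds with the positive sign, and choose $q_i\in D$ with $q_i\Pi\to\eta$. Then
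$$
\big(c(1-r)w_0+crq_i+e\big)\Pi\ \longrightarrow\ (cw+e)\Pi .
$$
Hence $F_T(cw+e)\le T/2$ for all $T\ge k$. But $f(cw+e)\ge f(w)-\theta$, so arm 1 is optimal by at least $\Delta$ in this instance. Its regret is therefore at least $\Delta T/2$ for all $T\ge k$.

For the negative sign, take $f(\bar w)=f(w_0)-\varepsilon/2$ and replace $F_T$ by $T-F_T$. In either case, some instance has $\limsup_T R_T/T\ge\Delta/2$. Letting $\theta\downarrow0$ and $\varepsilon\uparrow J$ gives the lower bound $\rho J/4$. Steps 1–4 together prove the theorem. ∎
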